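# Decentralized Asymptotic Controllability Is Necessary and Sufficient for Time-Varying Decentralized Stabilization of Analytic Control-Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a real-analytic control-affine system can be stabilized by decentralized measurement feedback, with no assumption on connectivity, observability or coupling strength. The controllers are continuous, finite-dimensional and time-varying. They share a clock, vanish at the equilibrium and yield unique solutions. For each station, the Lie derivatives of the system determine which states that station cannot tell apart. We prove that uniform asymptotic stabilization with a given compact set in the region of attraction is possible if and only if a neighbourhood of that set can be steered uniformly to the origin by a continuous family of vanishing open-loop controls that respects these relations. The proof establishes existence and is not an algorithm. Two examples show that the interconnection graph and the linearization do not decide the question, and that periodic controllers do not always suffice.

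## 1. Introduction

A large-scale system is usually operated by several control stations, each with its own sensors and actuators. The first question about such a system is whether the stations can stabilize it without a communication network. For nonlinear systems the available answers are sufficient conditions. They rest on vector Lyapunov functions [2–4] or on special structure of the subsystems [5]. In particular, Xu and Ugrinovskii [1] introduced the output control vector Lyapunov function (OCVLF) as a sufficient condition for static decentralized measurement feedback. An OCVLF requires every station to compensate for its own subsystem using its own output. It does not cover, for instance, an instability that one station observes and another actuates.

For linear systems the question has a complete answer. The obstacles to linear time-invariant control are the unstable fixed modes [6]. Stations can signal to each other through the plant [7], and periodic gains remove the fixed modes of a strongly connected, controllable and observable plant [8]. Necessary and sufficient conditions for arbitrary interconnections were obtained in [9, 10].

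For centralized nonlinear systems, the guiding principle is that open-loop controllability implies feedback stabilizability. It holds for discontinuous state feedback [11]. Output feedback versions, under various hypotheses, are given in [12–14], and a recent separation principle for analytic systems is given in [15]. We know of no decentralized nonlinear counterpart of this principle, or of [9, 10].

The main contribution of this paper is such a counterpart for all analytic control-affine systems (Theorem 1). It equates stabilizability by continuous, time-varying, dynamic decentralized feedback with an open-loop property. That property involves no controller, Lyapunov function or signalling strategy. Compared with [1], the plant is assumed analytic rather than smooth, and the controllers may use memory and time.

Two difficulties arise. First, whether one station can signal to another depends on the state, and on whether a third station has seen anything to react to. We describe this dependence by *fixed patterns*, and show that one decentralized experiment delivers all the information that they permit. Second, an open-loop control must be restarted to obtain feedback, and the time between restarts may have to grow as the state becomes small. Stations that cannot signal to each other cannot agree on the size of the state. We construct a fixed schedule of restart thresholds under which no agreement is needed.

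The experiment adapts the dimension-reduction arguments for universal inputs of Sussmann [16] and Sontag [17]. Alternating observation and control within a continuous controller goes back to Coron [13]. Continuous inversion of an injective record is also used in [18].

Section 2 states the problem. Section 3 contains the results and proofs, Section 4 gives two examples, and Section 5 concludes.

*Notation & Definition:* $|\cdot|$ is the Euclidean norm or the induced matrix norm. Analytic means real-analytic. A class $\mathcal K$ function on $\mathbb R_+$ is continuous, strictly increasing and zero at zero. For a tuple $w=(w_1,\dots,w_N)$ and an index set $A$, we write $w_A=(w_i)_{i\in A}$.

## 2. Problem Formulation

Consider a system with $N$ stations,
$$
\dot x=f(x)+\sum_{i=1}^N g_i(x)u_i,\qquad y_i=h_i(x),\qquad x\in\mathbb R^n, \tag{1}
$$
where $f,g_i,h_i$ are analytic, $f(0)=0$ and $h_i(0)=0$. The inputs $u_i$ and outputs $y_i$ may be vectors.

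**Remark 1.** The composite systems $\dot x_i=f_i(x)+g_i(x)u_i$, $y_i=h_i(x_i)$ of [1] have the form (1) when their data are analytic. We do not need a decomposition of the state.

A decentralized controller has the form
$$
\dot\xi_i=a_i(t,\xi_i,y_i),\qquad u_i=b_i(t,\xi_i,y_i),\qquad i=1,\dots,N, \tag{2}
$$
with finite-dimensional states $\xi_i$. It is *admissible* if:

- $a_i,b_i$ vanish at $(\xi_i,y_i)=0$;
- they are bounded and uniformly continuous on $\mathbb R_+\times C$ for every compact $C$;
- closed-loop solutions are unique in forward time.

Solutions then depend continuously on their initial data.

**Problem 1 (Decentralized stabilization).** Given a compact set $K\ni0$, find an admissible controller such that the origin of (1), (2) is locally asymptotically stable, uniformly in the initial time, and every solution with $x(0)\in K$, $\xi(0)=0$ converges to the origin.

## 3. Measurement Feedback Decentralized Stabilization

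### 3.1. Preliminaries

We first describe which states a station cannot tell apart.

**Definition 1.** A *pattern* is a triple $P=(A,A',S)$ of subsets of $\{1,\dots,N\}$ such that an index belonging to two of them belongs to the third. A pair of tuples $(w,w')$ *obeys* $P$ if
$$
w_A=0,\qquad w'_{A'}=0,\qquad w_S=w'_S .
$$
The pattern is *fixed at* $(x,x')$ if the following holds: whenever two copies of (1) start from $x,x'$ with continuous inputs obeying $P$, their outputs obey $P$ as long as both solutions exist. We write $x\sim_jx'$ if some pattern with $j\in S$ is fixed at $(x,x')$.

More generally, let $z=(x,c)$, where station $i$ holds a private vector $c_i$. Then $P$ is fixed at $(z,z')$ if it is fixed at $(x,x')$ and obeyed by $(c,c')$, and $z\sim_jz'$ is defined accordingly. A tuple of maps $F=(F_1,\dots,F_N)$ is *compatible* if $F(0)=0$ and $F_j(z)=F_j(z')$ whenever $z\sim_jz'$.

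**Definition 2.** System (1) is *decentralized asymptotically controllable* on a compact set $Q\ni0$ if there is a continuous family of inputs $U(t,x)$, $(t,x)\in\mathbb R_+\times Q$, such that:

(i) $U(t,\cdot)$ is compatible for every $t$;

(ii) the solution $\varphi(\cdot,x)$ from $x$ with input $U(\cdot,x)$ exists on $\mathbb R_+$, and $(\varphi(t,x),U(t,x))\to0$ as $t\to\infty$, uniformly on $Q$.

We call $U$ a *steering family*.

**Remark 2.** The stations in $A$ and $A'$ see nothing and do nothing in the first and second copy, respectively. Those in $S$ see and do the same in both. For a linear plant, let $S_j$ consist of $j$ and all stations with a path of nonzero transfer functions to $j$. By superposition, $x\sim_jx'$ exactly when $x-x'$ is unobservable from $y_{S_j}$. This is the structure behind [7, 10].

The input pairs obeying $P$ form a linear space. After choosing a basis, the two copies form an analytic system $\dot\zeta=G_0(\zeta)+\sum_a\nu_aG_a(\zeta)$, where $\zeta=(x,x')$. Let $Z_P$ be the common zero set of
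$$
\phi_P(\zeta)=\big(h_A(x),\ h_{A'}(x'),\ h_S(x)-h_S(x')\big)
$$
and all its iterated Lie derivatives along $G_0,G_1,\dots$.

**Lemma 1.**

(i) $Z_P$ is invariant, in both time directions, under continuous inputs obeying $P$. The pattern $P$ is fixed at $\zeta$ if and only if $\zeta\in Z_P$. For this it suffices that the outputs from $\zeta(t_0)=\zeta$ obey $P$ on one interval $[t_0,t_1]$, $t_1>t_0$, for all continuous input pairs that obey $P$, are uniformly close to one such pair, and agree with it at $t_0$.

(ii) If $P$ is fixed at $(z,z')$ and $F$ is compatible, then $(F(z),F(z'))$ obeys $P$.

(iii) Let $a_i,b_i$ in (2) be continuous and vanish at $(\xi_i,y_i)=0$, with unique forward closed-loop solutions. If $P$ is fixed at a pair of closed-loop states at some time, then it remains fixed, and the inputs obey $P$, at all later times. Under backward uniqueness the same holds at earlier times.

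*Proof.* (i) For a constant input and an initial point in $Z_P$, each function defining $Z_P$ is analytic in time and has zero Taylor series. This gives invariance for piecewise constant inputs. Since $Z_P$ is closed, invariance extends to continuous inputs. Hence $P$ is fixed on $Z_P$.

Now assume the last condition in (i), with reference input $\bar\nu$. By approximation in $L^1$, $\phi_P$ vanishes for a short time under all piecewise constant inputs with values $\nu^1,\dots,\nu^k$ near $\bar\nu(t_0)$. Differentiating with respect to the durations at zero gives
$$
L_{X_1}\cdots L_{X_k}\phi_P(\zeta)=0,\qquad X_l=G_0+\sum_a\nu^l_aG_a .
$$
This expression is affine in each $\nu^l$, so all its coefficients vanish. Thus $\zeta\in Z_P$.

(ii) Indices in $S$ are covered by the definition. Any input $u$ with $u_A=0$ can be completed to a pair obeying $P$, by taking $u'_S=u_S$ and the other components zero. By (i), the pattern $(A,\{1,\dots,N\},A)$ is therefore fixed at $(z,0)$. Hence $F_i(z)=F_i(0)=0$ for $i\in A$. The case of $A'$ is symmetric.

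(iii) In the doubled closed loop, replace $(u,u')$ and $(\dot\xi,\dot\xi')$ by their orthogonal projections onto the pairs obeying $P$. Peano's theorem gives a local solution. Along it, $(\xi,\xi')$ obeys $P$ and, by (i), $(x,x')\in Z_P$. So the outputs obey $P$, and hence so do the unprojected values of $a_i$ and $b_i$. The projections are therefore inactive, and by uniqueness this solution is the given one. Since the conditions are closed, they persist on the whole interval. The backward case is identical. ∎

The next lemma collects standard facts.

**Lemma 2.**

(i) Let $F:X\to Y$ be a continuous map of metric spaces, with $X$ compact. Let $H:X\to\mathbb R^k$ be continuous and constant on the fibres of $F$. Then $H=\bar H\circ F$ for a continuous $\bar H$ on $Y$ with $\sup|\bar H|=\sup|H|$.

(ii) If $\phi$ and $\epsilon>0$ are continuous on an open subset of a Euclidean space, then some analytic $\psi$ satisfies $|\psi-\phi|<\epsilon$ there.

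(iii) The zero set of a nonzero analytic function on a connected analytic manifold is covered by countably many connected analytic submanifolds of lower dimension.

Part (i) follows from compactness and Tietze's theorem, and (ii) is Whitney's theorem [19]. For (iii), in a chart, every zero of $\phi$ lies in one of the hypersurfaces $\{\partial^\alpha\phi=0,\ \nabla\partial^\alpha\phi\ne0\}$.

We now show that fixed patterns are the only obstacle to signalling. Suppose station $i$ holds a constant *message* $m_i\in\mathbb R^d$, $d\ge0$, and applies on $[0,T]$
$$
u_i=v_i(t,m_i)+\Gamma_i(t)\Phi(\sigma_i),\qquad
\sigma_i=\big(y_i-\hat y_i(t,m_i),\ \mu(m_i)\big), \tag{3}
$$
where $\Phi(\sigma)=(\sigma,|\sigma|^2)$. Assume that $v_i,\hat y_i,\mu$ are continuous, vanish at $m_i=0$, and are analytic near every point with $m_i\neq0$. Assume also that $\mu$ is injective. Fix an open interval $J\subset(0,T)$. Call a continuous gain $\Gamma$ *allowed* if it vanishes outside $J$ and $\max_{i,t}|\Gamma_i(t)|<1$.

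**Lemma 3.** Let $W$ be an open set of initial data $z=(x,m)$ from which the solutions of (1), (3) exist on $[0,T]$ for every allowed gain. There are an allowed gain and continuous matrices $B_j(t)$, zero outside $J$, such that the *records*
$$
r_j(z)=\int_0^TB_j(t)\sigma_j(t)\,dt\ \in\mathbb R^{2(n+Nd)+1}
$$
satisfy $r_j(z)=r_j(z')\iff z\sim_jz'$ for all $j$ and all $z,z'\in W$.

*Proof.* If $z\sim_jz'$, then $\sigma_j\equiv\sigma_j'$ for every gain, by Lemma 1(iii). For the converse, split $J$ into $2(n+Nd)+1$ consecutive slots. We choose the gain slot by slot, zero at the ends of each slot. Fix a slot $I$ and the gain before it. Let $\mathcal B$ be the open unit ball in the Banach space of continuous gains on $I$ that vanish at its ends.

*Step 1: if $z\not\sim_jz'$, then some gain in $\mathcal B$ gives $\sigma_j\not\equiv\sigma'_j$ on $I$.*

Each gain and each interior time of $I$ define a pattern
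$$
A=\{i:\sigma_i=0\},\qquad A'=\{i:\sigma'_i=0\},\qquad S=\{i:\sigma_i=\sigma_i'\}.
$$
Choose $(\Gamma,t_0)$ to minimize the sum of the three cardinalities, and call the pattern $P$. Under a small change of gain and time the three sets can only shrink, so by minimality they do not change. Thus $(\sigma,\sigma')$ obeys $P$ on some interval $[t_0,t_1]$ inside $I$, for all gains near $\Gamma$. Since $\mu$ is injective and $\mu(0)=0$, the messages obey $P$. By (3), so do the outputs and inputs.

We claim that nearby gains produce every nearby input pair obeying $P$ and having the same value at $t_0$. Such a pair is determined by its *free* components:

- $u_i$ and $u_i'$, if $i$ is in none of the three sets;
- $u_i'$, if $i$ is only in $A$;
- $u_i$, if $i$ is only in $A'$ or only in $S$.

Let $H_i(t,x,x')$ have as columns the vectors $\Phi(\sigma_i)$, $\Phi(\sigma_i')$ that correspond to the free components. These columns are independent along the reference trajectory. Indeed, they are nonzero, and $\Phi(\sigma')=\lambda\Phi(\sigma)$ with $\sigma\ne0$ forces $\lambda^2=\lambda$.

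Given a desired input pair, let $\Delta_i(t,x,x')$ have as columns the differences between its free components and those given by (3). Run the two copies on $[t_0,t_1]$ with the gain
$$
\tilde\Gamma_i=\Gamma_i+\Delta_i(H_i^\top H_i)^{-1}H_i^\top ,
$$
leaving $\Gamma_i$ unchanged if $i$ has no free component. For the reference input pair, the reference trajectory solves this system with $\Delta_i=0$. For a nearby pair, continuous dependence shows that $\tilde\Gamma$, evaluated along the solution, is a function of time close to $\Gamma$ and equal to it at $t_0$. Keep $\Gamma$ before $t_0$, and extend $\tilde\Gamma$ beyond $t_1$ to an element of $\mathcal B$ close to $\Gamma$. The resulting inputs obey $P$ on $[t_0,t_1]$ and have the desired free components. They therefore equal the desired pair, which proves the claim.

By Lemma 1(i), $P$ is fixed at time $t_0$. Solutions of (1), (3) are unique in both directions, so by Lemma 1(iii) it is fixed at $(z,z')$. Hence $j\notin S$.

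*Step 2: the gains in Step 1 form an open dense subset of $\mathcal B$.*

Openness is clear. The right-hand side of (1), (3) is continuous in $t$. It extends holomorphically in the state, in the nonzero messages and in the parameter of a segment of gains, locally uniformly in $t$. The signals, and their integrals against continuous functions, are thus analytic in these variables. On a segment from an arbitrary gain to $\Gamma$, the analytic function $(\sigma_j-\sigma_j')(t_0)$ is nonzero at one end. It is therefore nonzero arbitrarily near the other.

*Step 3: reduction of dimension.*

Divide $W\times W$ into strata according to which messages vanish. Each stratum is open in a linear subspace. Call a pair *unresolved for $j$* if $z\not\sim_jz'$ but the entries of $r_j$ constructed so far agree. We show that, after $k$ slots, the unresolved pairs for each $j$ are covered by countably many connected analytic submanifolds of strata, of dimension at most $2(n+Nd)-k$.

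This is clear for $k=0$. Given such covers, discard the manifolds that contain no unresolved pair, and select an unresolved pair in each remaining one. By Step 2 and Baire's theorem, a single gain on the next slot gives $\sigma_j\not\equiv\sigma_j'$ for all selected pairs and their stations. By Baire's theorem again, some continuous row vector $\ell_j(t)$, zero outside the slot, satisfies
$$
\int\ell_j(\sigma_j-\sigma_j')\,dt\ne0
$$
at all pairs selected for $j$. Take $\ell_j$ as the next row of $B_j$. The integral is analytic and not identically zero on each covering manifold, so Lemma 2(iii) lowers the dimension. After the last slot no unresolved pair remains. ∎

**Lemma 4.** On any closed ball about the origin in the space of $z=(x,c)$, for any norm $\|\cdot\|$, there are continuous maps $E_j$ into $\mathbb R^{2\dim z+1}$ such that $|E_j(z)|\le\|z\|$ and $E_j(z)=E_j(z')\iff z\sim_jz'$.

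*Proof.* Apply Lemma 3 on a larger ball, with $m=c$, $v_i=\hat y_i=0$, $\mu(c_i)=c_i$ and small $T$. The records are then analytic on the whole ball and vanish at zero. Multiply them by a small constant. ∎

In particular, each $\sim_j$ is an equivalence relation.

### 3.2. Decentralized Stabilization using a Steering Family

**Theorem 1.** For the analytic system (1), Problem 1 is solvable if and only if the system is decentralized asymptotically controllable on some compact neighbourhood $Q$ of $K$.

Moreover, given a steering family on $Q$ and $\varepsilon>0$, there is a solution with at most $63N^2n$ states per station such that $|x(t)-\varphi(t,x(0))|\le\varepsilon$ for all $t\ge0$ whenever $x(0)\in K$ and $\xi(0)=0$.

*Proof of necessity.* The region of attraction at time zero is open. It therefore contains $Q\times\{0\}$ for a compact neighbourhood $Q$ of $K$, and convergence from this set is uniform. Let $U(\cdot,x)$ be the closed-loop input from $(x,0)$. It is continuous and tends to zero uniformly. It is compatible by uniqueness and Lemma 1(iii), since zero controller states obey every pattern.

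*Proof of sufficiency.* Extend $U$ and $\varphi$ by zero at $t=\infty$, so that they are continuous on $[0,\infty]\times Q$. Choose $R$ with $|\varphi|\le R-1$, and put $\bar R=R+2$. The function
$$
\alpha(s)=\sup\{|\varphi(t,x)|:\ t\ge0,\ x\in Q,\ |x|\le s\}
$$
tends to zero with $s$.

**Step 1: plans and the restart rule.** Let $M_j(x)\in\mathbb R^{2n+1}$ be the maps of Lemma 4 without private vectors, on $|x|\le\bar R$. By Lemma 2(i),
$$
U_j(t,x)=\bar U_j(t,M_j(x)),
$$
where $\bar U_j$ is bounded and continuous on $[0,\infty]\times\mathbb R^{2n+1}$ and $\bar U_j(\cdot,0)=0$. Hence
$$
\omega(s)=\max_j\ \sup\{|\bar U_j(t,p)|:t\ge0,\ |p|\le s\}
$$
tends to zero with $s$.

A *plan* is a pair $c_j=(p,q)\in\mathbb R^{2n+1}\times\mathbb R$, with norm $\|c_j\|=\max(|p|,|q|)$. For $p\neq0$, its *age* $\tau$ is $\log(|p|/q)$ if $0<q\le|p|$, is $0$ if $q>|p|$, and is $\infty$ if $q\le0$. The plan prescribes the input
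$$
w_j(t,c_j)=\bar U_j(t+\tau,p),
$$
with $w_j=0$ when $p=0$. This function is bounded and continuous.

Time will be divided into *frames* of length $T$. At the end of a frame, a station with plan $(p,q)$ and current information $M=M_j(x)$ compares
$$
s=\max(\|(p,q)\|,|M|)
$$
with a threshold $\theta\in[0,\bar R]$. Its new plan is
$$
G(\theta,(p,q),M)=\lambda\,(M,|M|)+(1-\lambda)\,(p,e^{-T}q). \tag{4}
$$
Here $\lambda=\min\{1,\max\{0,s/\theta-1\}\}$ if $\theta>0$, and $\lambda=1$ if $\theta=0$. Thus the plan merely *ages* if $s\le\theta$, and is *fresh* if $s\ge2\theta$. Always $\|G\|\le s$, so $G$ is continuous even at $s=\theta=0$.

**Step 2: realization by measurement feedback.** Put $\|(x,c)\|=\max(|x|,\|c_1\|,\dots,\|c_N\|)$, and let $E_j(x,c)$ be the maps of Lemma 4 on $\|(x,c)\|\le\bar R$. Messages will be $m_j=(c_j,e_j)\in\mathbb R^d$, with norm $\|m_j\|=\max(\|c_j\|,|e_j|)$. Let
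$$
\mathcal D=\{(x,m):\ |x|\le R,\ \|m_j\|\le\bar R\text{ for all }j\}.
$$
Call a solution *settled* at a frame boundary $t$ if $(x,m)\in\mathcal D$ at time $t-T$.

*Claim.* For every sufficiently small $T$, every $\rho\in\mathcal K$ and every assignment of thresholds $\vartheta(t)\in[0,\bar R]$ to frame boundaries, there is an admissible controller with the following properties. At a settled time,
$$
c_j(t)=G\big(\vartheta(t),c_j(t-T),M_j(x(t))\big),\qquad e_j(t)=E_j(x(t),c(t)). \tag{5}
$$
If also $|x(t)|\le R$, then the solution is settled at $t+T$ and
$$
\int_0^T\sum_j|u_j(t+s)-w_j(s,c_j(t))|\,ds\le\rho\big(\|(x(t),c(t))\|\big). \tag{6}
$$

*Choice of $T$.* Let $\bar w$ bound all $|w_j|$, and let $\bar h$ bound all $|h_j|$ on $|x|\le\bar R$. We will use (3) with
$$
|v_j|\le\bar w+1,\qquad|\hat y_j|\le\bar h+1,\qquad|\mu|\le1. \tag{7}
$$
These inequalities bound $|\dot x|$ on $|x|\le\bar R$, independently of all later choices. Take $T\le1$ so small that, under (3) or under the inputs $w_j$, solutions from $|x|<R+1$ move by less than $1$ in one frame, and solutions from $K$ stay in $Q$.

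*Choice of the signals.* For $|x|\le R$ and $\|c_i\|\le\bar R$, let $x^*(t)$ be the solution from $x$ under the inputs $w_i(t,c_i)$. By Lemma 1, its outputs are compatible functions of $(x,c)$. By Lemma 2(i),
$$
h_j(x^*(t))=Y_j(t,E_j(x,c)),
$$
with $Y_j$ continuous, $|Y_j|\le\bar h$ and $Y_j(t,0)=0$.

Let $\epsilon=\min(1,\rho/C)$, where $C$ is specified below. Extend $w_j,Y_j$ constantly in $t$ outside $[0,T]$. Lemma 2(ii) provides functions $\tilde w_j,\hat y_j,\eta$, analytic for $m_j\ne0$, with
$$
|\tilde w_j-w_j|<\epsilon(\|m_j\|),\qquad|\hat y_j-Y_j|<\epsilon(\|m_j\|),\qquad 0<\eta(m_j)<\frac{\epsilon(\|m_j\|)^2}{1+|m_j|}.
$$
Set
$$
v_j=\frac{t(T-t)}{t(T-t)+\eta(m_j)}\,\tilde w_j,\qquad\mu(m_j)=\eta(m_j)\,(1,m_j),
$$
and extend $v_j,\hat y_j,\mu$ by zero at $m_j=0$. They satisfy (7) and the assumptions of Lemma 3. Also, $v_j$ vanishes at $t=0$ and $t=T$. Since $\eta/(t(T-t)+\eta)\le\sqrt{\eta/(t(T-t))}$,
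$$
\int_0^T|v_j-w_j|\,dt\le\big(1+\pi(\bar w+1)\big)\,\epsilon(\|m_j\|). \tag{8}
$$
Take $\Gamma_j,B_j$ from Lemma 3, with $J=(T/3,2T/3)$ and $W=\{(x,m):|x|<R+1\}$.

Suppose that $(x,m)\in\mathcal D$ and $e_j=E_j(x,c)$ for all $j$. Then $\|m_j\|\le\|(x,c)\|$. Write $\epsilon_*=\epsilon(\|(x,c)\|)$ and $I(t)=\int_0^t\sum_j|u_j-w_j|$. Gronwall's inequality gives $|x(t)-x^*(t)|\le C_1I(t)$, and hence $|\sigma_j(t)|\le C_2I(t)+2\epsilon_*$. The signals $\sigma_j$ are bounded by (7), so (3) and (8) give
$$
I(t)\le C_3\epsilon_*+C_3\int_0^tI(s)\,ds .
$$
Thus $I(T)\le C\epsilon_*$, with $C$ independent of $\epsilon$ and of the gains. This fixes $C$ and gives (6).

*Decoding.* For $z=(x,m)\in\mathcal D$, let $x^+$ be the state at the end of the frame, and let $c_i^+=G(\theta,c_i,M_i(x^+))$. Suppose that $r_j(z)=r_j(z')$. By Lemma 3 and Lemma 1(iii), a pattern with $j\in S$ is fixed at $(x^+,x'^+)$ and obeyed by $(c,c')$. By Lemma 1(ii) and (4), it is also obeyed by $(c^+,c'^+)$. Hence $c_j^+$ and $E_j(x^+,c^+)$ agree for $z$ and $z'$. Lemma 2(i) gives a continuous $\Psi_j$ with
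$$
\Psi_j(\theta,r_j(z))=\big(c_j^+,E_j(x^+,c^+)\big),\qquad\Psi_j(\theta,0)=0 .
$$

*The controller.* Station $j$ has a record $r_j$ and two message buffers, which exchange roles at every frame boundary. The active buffer stays constant and is used as $m_j$ in (3). Let $\chi_1,\chi_3\ge0$ be continuous with unit integral, supported inside the first and last thirds of the frame.

- In the first third, the record and the spare buffer each follow $\dot\zeta=-4\chi_1(1+|\zeta|)\zeta/\sqrt{|\zeta|}$, with right-hand side zero at zero. Until it vanishes, $\arctan\sqrt{|\zeta|}$ decreases at rate $2\chi_1$. Both are therefore erased.
- In the middle third, $\dot r_j=B_j\sigma_j$.
- In the last third, the spare buffer has derivative $\chi_3\Psi_j(\theta,r_j)$, where $\theta$ is the threshold of the coming boundary.

All other derivatives are zero. These formulas and (3) are continuous in the phase, threshold, controller state and output. They vanish at both ends of the frame and at $(\xi_j,y_j)=0$. Forward solutions are unique: the plant equation is locally Lipschitz in $x$ for constant messages, the erasing equation cannot leave zero, and the remaining equations are quadratures. The controller is therefore admissible, and (5) holds by construction. This proves the claim.

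Here $d=2n+2+2(n+N(2n+2))+1\le15Nn$. Each station has $2d+2(n+Nd)+1\le63N^2n$ states.

**Step 3: the schedule.** Put $\theta_0=\bar R$. For $k=1,2,\dots$, choose the following positive numbers in order.

1. Choose $\epsilon_k\le1$ with $\alpha(\epsilon_k)+\epsilon_k\le\theta_{k-1}$ and $\{|x|\le\epsilon_k\}\subset Q$.
2. Choose a multiple $T_k$ of $T$, increasing in $k$, with $|\varphi(t,x)|\le\epsilon_k/2$ for $t\ge T_k$ and $x\in Q$. For $k\ge4$, take it to be a multiple of $T_{k-3}+T_{k-2}$.
3. Choose $\delta_k$ such that, for $x_*\in Q$ and $t\le T_k$, any input with $\int_0^t\sum_j|u_j-U_j(\cdot,x_*)|\le\delta_k$ keeps the solution from $x_*$ within $\epsilon_k/2$ of $\varphi(\cdot,x_*)$ on $[0,t]$. This is possible by Gronwall's inequality.
4. Choose $\theta_k\le\epsilon_k/2$ with $2NT_k\,\omega(2\theta_k)\le\delta_k/2$.

Both $\epsilon_k$ and $\theta_k$ decrease to zero. Define
$$
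X_k=\begin{cases}Q,&k\le2,\\ \{|x|\le\epsilon_k\},&k\ge3,\end{cases}
\qquad
\beta_k=\begin{cases}\bar R,&k\le3,\\ \theta_{k-2},&k\ge4.\end{cases}
$$
Since $\beta_k\to0$, we can choose $\rho\in\mathcal K$ with $(T_k/T)\rho(\beta_k)\le\delta_k/2$ for all $k$.

We now define nested time intervals called *blocks*. A block of *type* $k$ has length $T_k$. For $k\le3$ it is not subdivided. For $k\ge4$ it is divided into *children* of types
$$
k-3,\ k-2,\ k-3,\ k-2,\ \dots,\ k-3,\ k-2 .
$$
The blocks are the intervals $[T,T+T_k]$ for $k=1,4,7,\dots$, each the first child of the next, together with all their descendants.

Let $\vartheta(t)$ be the infimum of $\theta_k$ over the types of the blocks starting at $t$. If no block starts there, let $\vartheta(t)=\bar R$. A block starting inside a block of type $k$ is a descendant, so its type is at most $k-2$. Consequently, for a block of type $k$,
$$
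\vartheta\le\theta_k\ \text{ at its start},\qquad\vartheta\ge\beta_k\ \text{ in its interior}. \tag{9}
$$
We use the controller of Step 2 with these $\rho$ and $\vartheta$.

**Step 4: one block.** Say that a block *starts in* $X$, or *ends in* $X$, if at that time the solution is settled and $x\in X$.

*Claim.* If a block of type $k$ starts in $X_{k-1}$, at time $t_*$ and state $x_*$, then
$$
|x(t)-\varphi(t-t_*,x_*)|\le\epsilon_k/2 \tag{10}
$$
throughout the block, $\|(x,c)\|\le\beta_k$ at the start of each of its frames, and the block ends in $X_k$.

By (4), (5) and (9), at time $t_*$ each station either has a fresh plan, or satisfies both $\|c_j\|\le2\theta_k$ and $|M_j(x_*)|\le2\theta_k$. Hence $\|(x,c)\|\le\max(|x_*|,2\theta_k)\le\beta_k$. While the plans merely age, a station of the first kind prescribes exactly $U_j(t-t_*,x_*)$. For a station of the second kind, both the prescribed input and $U_j(t-t_*,x_*)$ are bounded by $\omega(2\theta_k)$.

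Proceed by induction over the frames. Suppose that so far the plans have merely aged, with $|x|\le R$ and $\|(x,c)\|\le\beta_k$ at the frame starts. By (6), the accumulated input error at the end of the current frame is at most
$$
2NT_k\,\omega(2\theta_k)+(T_k/T)\rho(\beta_k)\le\delta_k .
$$
So (10) holds up to that time, and $|x|\le R$. If $k\ge4$, then also $|x|\le\alpha(\epsilon_{k-1})+\epsilon_{k-1}\le\beta_k$. At an interior boundary, (9) now shows that every plan again merely ages. This completes the induction. At the end of the block, $|x|\le\epsilon_k$.

**Step 5: nested blocks.** For every $k\ge2$ we prove two statements.

(a) A block of type $l\ge k$ that starts in $X_k$ ends in $X_k$, and $\|(x,c)\|\le\beta_{k-1}$ at the start of each of its frames.

(b) A block of type $l\ge k+3$ that starts in $X_k$ ends in $X_{k+1}$.

In (a), the cases $l=k$ and $l=k+1$ follow from Step 4. For $l=k+2$, apply Step 4 to the children. Those of type $k-1$ take $X_k$ into $X_{k-1}$, those of type $k$ take $X_{k-1}$ into $X_k$, and the last child has type $k$. For $l\ge k+3$, all children have type at least $k$, so induction on $l$ applies.

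In (b), every child starts in $X_k$ by (a). If $l=k+3$, the last child has type $k+1$, and Step 4 applies. If $l=k+4$, the first child has type $k+1$ and ends in $X_{k+1}$. The other children preserve this by (a) for $k+1$. If $l\ge k+5$, the last child has type at least $k+3$, and induction on $l$ applies.

The maximal blocks of type at most $k+2$ tile $[T,\infty)$. Each has type at least $k$, since its parent has type at least $k+3$. Call their endpoints *$k$-times*. Consecutive $k$-times are at most $T_{k+2}$ apart, and every $(k+1)$-time is a $k$-time.

Suppose the solution is settled with $x\in X_k$ at a $k$-time. By (a), the same holds at all later $k$-times, and
$$
\|(x,c)\|\le\beta_{k-1}\quad\text{at all frame boundaries from then on.} \tag{11}
$$
Apply (b) to the block between the next two $(k+3)$-times. Within time $2T_{k+5}$, the solution is settled with $x\in X_{k+1}$ at a $(k+1)$-time. Repeating this argument, $\|(x,c)\|\to0$ at frame boundaries, at a rate independent of the solution and of the starting $k$-time.

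**Step 6: stability of the closed loop.** Within a frame, the solution depends continuously on the initial state, the initial phase and the threshold. The last two range over compact sets. Hence, on time windows of any fixed length, solutions starting sufficiently near the origin stay as near to it as desired, uniformly in the initial time.

The record and the spare buffer are erased in each frame. So the whole state at the end of a frame is a continuous function of the threshold and of $(x,m)$ at its start, and it vanishes when $(x,m)=0$. At settled times, $\|m_j\|\le\|(x,c)\|$. Smallness and convergence of $(x,c)$ at frame boundaries therefore carry over to the whole closed-loop state.

Fix $k\ge3$ and any initial time $t_0$. A solution starting sufficiently near the origin is settled with $x\in X_k$ at the first $k$-time after $t_0+2T$. The required distance does not depend on $t_0$. Since $k$ is arbitrary, (11) gives uniform stability. Step 5 gives uniform attractivity.

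If $x(0)\in K$ and $\xi(0)=0$, the solution is settled at time $T$, which is a $2$-time, and $x(T)\in Q=X_2$. By Step 5 it converges to the origin.

It remains to prove the tracking bound. On $[0,T]$ the state moves by $O(T)$. On $[T,T+T_1]$, estimate (10) holds with $k=1$. The remaining time is tiled by blocks of type at most $3$, each starting with $|x|\le\epsilon_1$ by Step 4. There $|x(t)|\le\alpha(\epsilon_1)+\epsilon_1$ and $|\varphi(t,x(0))|\le\epsilon_1$. Since $\varphi$ is uniformly continuous, the bound follows by taking $T$ and $\epsilon_1$ small. ∎

**Remark 3.** A block of type $k$ contains no restart at level $k-1$. This gap lets the state pass the threshold $\theta_{k-1}$ without interruption. The coarser restarts inside the block continue to control larger states. No station needs to know which situation applies.

### 3.3. Separation Principle and Periodic Controllers

Steering families can be obtained from state feedback. When their trajectories converge exponentially, the schedule can also be simplified.

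**Theorem 2.** Consider the analytic system (1).

(i) Suppose a continuous compatible state feedback $u=\kappa(x)$ has unique forward solutions and makes the origin asymptotically stable, with $K$ in its region of attraction. Then Problem 1 is solvable.

(ii) Suppose a steering family on a compact neighbourhood $Q$ of $K$ satisfies $|\varphi(t,x)|\le Ce^{-\gamma t}|x|$ with $\gamma>0$. Then Problem 1 has a time-periodic solution.

*Proof.* (i) By Lemma 1(ii), $(\kappa(x),\kappa(x'))$ obeys $P$ on $Z_P$. The projection argument of Lemma 1(iii) shows that $Z_P$ is forward invariant under this feedback. The closed-loop inputs therefore form a steering family near $K$, and Theorem 1 applies.

(ii) Keep Steps 1 and 2. Choose $0<\epsilon\le\min(1/2,1/R)$ with $\{|x|\le\epsilon R\}\subset Q$. Choose an even multiple $T_*$ of $T$ with $Ce^{-\gamma T_*}\le\epsilon/2$. Use the threshold $0$ at the times $T+\nu T_*$, $\nu\ge0$, and $\bar R$ otherwise.

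By Gronwall's inequality, there is $\delta>0$ such that an input error of at most $\delta|x_*|$ in $L^1[0,T_*]$ causes a state error of at most $\epsilon|x_*|/2$. Take $\rho(s)=\delta Ts/((C+1)T_*)$. The induction of Step 4 gives $\|(x,c)\|\le(C+1)|x_*|$ during a period starting at $x_*\in Q$, and $|x|\le\epsilon|x_*|$ at its end. The argument of Step 6 completes the proof. ∎

**Remark 4.** The design in [1] requires one control value for station $i$ on each level set of $h_i$. Theorem 2(i) requires one value only on each class of $\sim_i$. These classes lie inside the level sets and can be much smaller.

## 4. Examples

The first example is not strongly connected and has no OCVLF. The second shows that Theorem 1 would be false if only periodic controllers were allowed.

**Example 1.** For a real parameter $\gamma$, consider
$$
\begin{aligned}
\mathscr S_1:&\quad\dot x_1=x_1+u_1,&&\dot x_2=-x_2+x_4^3(\gamma+x_5),&&y_1=x_2,\\
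\mathscr S_2:&\quad\dot x_3=-x_3+x_1,&&\dot x_4=-x_4+u_2,&&y_2=x_3,\\
\mathscr S_3:&\quad\dot x_5=u_3,&&&&y_3=x_5 .
\end{aligned}
$$
Neither the linearization nor the interconnection graph depends on $\gamma$.

Suppose there were an OCVLF $(V_1,V_2,V_3)$ with comparison system $\dot z=\Lambda(z)$, as in [1]. On the $x_1$-axis we have $y_1=0$, so the definition requires
$$
x_1\,\partial_{x_1}V_1<\Lambda_1(V_1,0,0)\qquad(x_1\ne0).
$$
Since $V_1$ is positive definite, the left side is positive at points arbitrarily near zero. Thus $\Lambda_1(s,0,0)>0$ for arbitrarily small $s>0$. By quasimonotonicity, $z_1$ cannot decrease through such a value. This contradicts asymptotic stability of the comparison system.

Let $\gamma=0$. The pattern $(\{1,3\},\{1,2,3\},\{1,3\})$ is fixed at $((x_1,0,0,0,0),0)$. A compatible family must then have $U_1=0$ at these initial states, and $x_1$ diverges. Problem 1 is unsolvable even for $K=\{0\}$.

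Let $\gamma\ne0$, and suppose a pattern with $1\in S$ is fixed at $(x,x')$. Then
$$
x_4^3(\gamma+x_5)\equiv x_4'^3(\gamma+x_5')
$$
for all inputs obeying it. If $2\notin S$, we may assume by symmetry that $2\notin A$. Then $u_2$ can be varied alone, which forces $x_5\equiv-\gamma$ for all such inputs. This requires $3\in A$, and hence $x_5=0$, a contradiction.

So $2\in S$, and $y_2\equiv y_2'$ gives $x_1=x_1'$. Therefore
$$
U(t,x)=(-2x_1e^{-t},\ 0,\ -x_5e^{-t})
$$
is compatible. Its trajectories satisfy $|\varphi(t,x)|\le Ce^{-t/2}|x|$ on compact sets. By Theorem 2(ii), Problem 1 has a periodic solution for every compact $K\ni0$.

**Example 2.** Let $D(x)=x_1^4+x_2^4+x_3^2$, and consider
$$
\dot x_1=D^2u_1,\qquad\dot x_2=D^2u_2,\qquad\dot x_3=D^2(x_1u_2+D),\qquad y_1=y_2=x .
$$
Both relations $\sim_j$ are equality.

We first construct a steering family in the time $s$ given by $ds=D^2dt$. Choose a smooth $\chi$ supported in $(0,1)$ with $\int\chi^2=3/8$. Put $\ell(s)=(1-2\int_0^s\chi^2)^{1/2}$, which decreases from $1$ to $1/2$. For an initial state $x\ne0$, let
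$$
a=D(x)^{1/4},\qquad b=2(x_1x_2-2x_3)/a=O(a).
$$
On $[0,1]$, take as inputs the derivatives of
$$
x_1(s)=\ell x_1+a\nu^{-1/2}\chi\cos\nu s,\qquad x_2(s)=\ell x_2+b\nu^{-1/2}\chi\sin\nu s .
$$
They vanish at both ends and extend continuously by zero to $x=0$. Integration by parts gives
$$
x_3(s)=\ell^2x_3+O(\nu^{-1/2}a^2)+O(a^4).
$$
For a fixed large $\nu$ and all small $a$, the value $D(x(s))$ therefore stays in $[a^4/32,\,2a^4]$ and ends below $a^4/8$.

Repeating this manoeuvre gives a continuous family whose states and inputs decay geometrically in $s$. Trajectories from $x\neq0$ never reach zero. Hence $s(t)\to\infty$ uniformly on compact sets of nonzero initial states, while small initial states give small states and inputs for all time. So we have a steering family near the origin, and Theorem 1 solves Problem 1 for a small ball $K$.

Now suppose that a periodic admissible controller, of any order, solved the problem. Let $F$ be its closed-loop period map. An asymptotically stable fixed point of a continuous map of a Euclidean space has fixed point index one [20]. Hence the image under $F-\mathrm{id}$ of any neighbourhood of zero contains a neighbourhood of zero. We contradict this by an argument of Brockett's type [21].

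Near the origin the inputs are bounded and $|\dot D|\le CD^2$. So during one period, $D$ stays within a factor two of its initial value $D_0$. If the increment of $x_2$ over the period is zero, the increment of $x_3$ is
$$
\int\big(x_1(t)-x_1(0)\big)\dot x_2\,dt+\int D^3dt\ \ge\ -C'D_0^4+C''D_0^3\ \ge\ 0
$$
for small $D_0$, where $C''>0$. Thus, near zero, $F-\mathrm{id}$ omits every vector with zero $x_2$-component and negative $x_3$-component. No periodic, and in particular no time-invariant, admissible controller stabilizes this system.

## 5. Conclusion

For analytic control-affine systems with arbitrary interconnections, stabilizability by continuous time-varying decentralized measurement feedback is equivalent to decentralized asymptotic controllability. All restrictions caused by decentralization are expressed by the fixed patterns, which are determined by Lie derivatives of the plant. The order of the controllers can be bounded in terms of $n$ and $N$ alone.

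The construction uses a common clock and the exact model, and it gives no quantitative noise margin. We have not treated plants that are smooth but not analytic.
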